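\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\hf}{\frac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dimension-Free Generalization in Decentralized Learning Under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byzantine-resilient decentralized stochastic gradient descent (DSGD) trains a model over a peer-to-peer network in which some agents send arbitrary messages. Its known generalization bounds, starting with that of Ye and Ling, contain a term that no amount of data reduces. We prove a sharper bound, valid for every attack. It multiplies this term by a factor that depends on the set of directions in which the attack and the aggregation rule can push the models. For a strongly convex loss, $N$ samples and $k$ iterations, iterative outlier scissor and self-centered clipping have generalization error $\widetilde O(\sqrt{(1+H)/N}+1/\sqrt k)$ against any omniscient attacker limited to $e^H$ directions fixed in advance. This holds in every dimension, needs no smoothness, and covers the Gaussian, sample-duplicating and sign-flipping attacks. For well-conditioned losses on complete graphs and $k\ge N$, we give lower bounds that match up to logarithmic factors. In contrast, we show that trimmed mean can overfit at every sample size, even when nobody attacks.
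\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} decentralized learning, agents keep their data and train a common model by exchanging messages with their neighbors. The standard method, decentralized stochastic gradient descent (DSGD), alternates local gradient steps with weighted averaging \cite{nedic}. One Byzantine agent \cite{lamport} can drive a weighted average anywhere. Resilient versions of DSGD therefore use robust aggregation rules, such as trimmed mean (TM) \cite{yin,fang}, iterative outlier scissor (IOS) \cite{wu} and self-centered clipping (SCC) \cite{he}.

Ye and Ling \cite{ye} initiated the study of how these methods generalize. Consider $R$ non-Byzantine agents that hold $N$ samples in total, and a $\mu$-strongly convex, $L$-smooth loss with gradients bounded by $M$. Their main theorem bounds the generalization error at time $k$ by
\begin{equation}\label{eq:old}
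\frac{2M^2}{\mu N}+\frac{c_1(4\rho R+2\chi\sqrt R)M^2}{\mu}+\frac{c_21_{\chi\ne0}M^2L\ln(k+k_0)}{\mu^2(k+k_0-1)}.
\end{equation}
Here $\rho$ is the contraction constant of the rules, $\chi$ is the skewness of their virtual mixing matrix, and $k_0$ is the offset of the step size. The middle term is a floor: it decreases with neither $N$ nor $k$. Later analyses have similar floors \cite{ye2,boudou,boudou2}. For uniform stability, a floor is provably present even under data poisoning \cite{boudou}.

Instability, however, need not cause overfitting. An attacker who sees one sample change can respond by moving the model far. To overfit, it must move the model to a point that is atypical for many samples at once. We ask when this is possible, and we seek an answer that does not involve the model dimension, which often far exceeds $N$.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A Dimension-Free Factor on the Floor:} Theorem \ref{thm:sc} applies to every rule and attack covered by \eqref{eq:old}, under a weaker condition on $\rho$. It removes both terms involving $\chi$, reduces the factor $R$ to $\ln R$, and multiplies the remaining floor by a factor of at most one. The last change is the main one. For IOS and SCC, the factor is $\widetilde O(\sqrt{(1+H)/N}+1/\sqrt k)$ whenever the attack takes its directions from a dictionary of size $e^H$. The attacker may know all the data and may choose anew on every link at every time. We also give a high-probability bound without smoothness, and bounds for convex and non-convex losses.
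\item \textbf{Matching Lower Bounds:} For IOS on a complete graph, with $L/\mu\le2$ and $k\ge N$, the dependence of Theorem \ref{thm:sc} on $N$, $H$ and the Byzantine fraction is optimal up to logarithmic factors (Theorem \ref{thm:low}).
\item \textbf{A Separation Between Aggregation Rules:} For every sample size we construct an attack-free, smooth and strongly convex problem on which the generalization error of TM tends to a limit bounded away from zero. On the same problem, the error of IOS is asymptotically $\widetilde O(1/\sqrt N)$ (Theorem \ref{thm:tm}).
\end{itemize}

\subsection{Related Works}
\noindent\textbf{Byzantine-Resilience.} We use the description of robust rules by a virtual mixing matrix and a contraction constant, due to Wu, Chen and Ling \cite{wu}. Ye, Sun and Ling \cite{ye2} extend \cite{ye} to unbounded gradients and relate the floor to data heterogeneity. In the server-based setting, Boudou, Le Bars, Gupta and Bellet \cite{boudou} prove upper and lower bounds on uniform stability under Byzantine failures and under poisoning. They point to the loss of co-coercivity as a source of instability. They also study the effect of privacy \cite{boudou2}, and the regularity that survives non-affine aggregation \cite{boudou3}. Our example for TM turns such a loss of regularity into actual overfitting. Uniform convergence, as in \cite{yin}, applies to arbitrary attacks but depends on the dimension.

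\noindent\textbf{Generalization Error.} Stability \cite{bousquet,hardt} gives sharp bounds for attack-free DSGD \cite{lebars}, and we follow \cite{lebars} when analyzing an attack-free reference run. The closest precedent for our main argument is the localized cover of Park, \c{S}im\c{s}ekli and Erdogdu \cite{park}; see also \cite{sachs}. For single-agent SGD with a constant step size $\alpha$, they describe an iterate by its last $\widetilde O(1/(\alpha\mu))$ updates. The resulting bound is dimension-free and uniform over sample orders. It becomes vacuous when $\alpha\lesssim1/(\mu N)$, a range that decaying step sizes eventually enter.

We instead replace a run of the whole network by a few large steps of a single agent, whose number does not depend on the true step size. The construction combines Maurey's random sparsification \cite{pisier} with backward weights for products of stochastic matrices \cite{touri}. We then apply sample compression \cite{lw} and chaining \cite{dudley}. Our high-dimensional examples use the device of coordinates unseen by the sample, from \cite{shalev,feldman}.

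\subsection{Paper Organization}
Sections \ref{sec:ps} and \ref{sec:alg} describe the problem and the algorithm. Section \ref{sec:pre} states the assumptions and introduces dictionaries. Section \ref{sec:ge} gives the upper bounds, Section \ref{sec:low} gives the lower bounds, and Section \ref{sec:con} concludes. The appendices contain the proofs.

\section{Problem Statement}\label{sec:ps}
The agents are the vertices of an undirected graph. A set $\RR=\{1,\dots,R\}$ of them, with $R\ge2$, follows the algorithm, and the other $B$ agents are Byzantine. Agent $n\in\RR$ holds $Z$ samples $\xi_{n,1},\dots,\xi_{n,Z}$ from a distribution $\cD_n$. All $N:=RZ$ samples are independent, and together they form the dataset $\cS$. For $x\in\R^d$, define the population risk, the empirical risk and their gap by
\[
F(x):=\frac1R\sum_{n\in\RR}\E_{\xi\sim\cD_n}f(x;\xi),\qquad
F_\cS(x):=\frac1N\sum_{n,i}f(x;\xi_{n,i}),\qquad G:=F-F_\cS .
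\]
The output at time $k\ge1$ is the average $\bar x^k$ of the non-Byzantine models, and its generalization error is $\E G(\bar x^k)$. Byzantine messages may depend on all of $\cS$ and on all random draws of the algorithm.

Throughout, all maps are measurable and the risks are finite. The letters $C$ and $c$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

\section{Byzantine-Resilient DSGD}\label{sec:alg}
All non-Byzantine agents start from a fixed point $x^0$. At time $t$, agent $n$ draws $\xi_n^t$ from its local samples and performs
\begin{equation}\label{eq:alg}
x_n^{t+\hf}=x_n^t-\alpha^t\nabla f(x_n^t;\xi_n^t),\qquad
x_n^{t+1}=\mathcal A_n\big(x_n^{t+\hf},\ \text{messages from its neighbors}\big).
\end{equation}
A non-Byzantine neighbor $m$ sends $x_m^{t+\hf}$, and a Byzantine neighbor sends any vector. A realization of \eqref{eq:alg} up to time $k$ is called a \emph{run}.

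\begin{definition}[Virtual mixing matrix and contraction constant \cite{wu}]\label{def:rho}
Let $\RR_n$ consist of $n$ and its non-Byzantine neighbors, and let $W=[w_{nm}]$ be a row stochastic $R\times R$ matrix whose $n$-th row is supported on $\RR_n$. The rules have virtual mixing matrix $W$ and contraction constant $\rho$ if, for all non-Byzantine inputs $x_m$ and all Byzantine inputs, the output of $\mathcal A_n$ is within $\rho\max_{m\in\RR_n}\|x_m-\hat x_n\|$ of $\hat x_n:=\sum_mw_{nm}x_m$.
\end{definition}

We will discuss three rules.
\begin{itemize}
\item IOS gives fixed weights, summing to one, to its inputs. It discards the neighbor's message farthest from the weighted average of the remaining inputs, does so $q_n$ times, and returns the weighted average of the rest.
\item SCC also has fixed weights. It projects each input onto a ball around the agent's own message and then averages.
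\item TM averages each coordinate separately, after dropping its extreme values.
\end{itemize}
The first two have a property that Definition \ref{def:rho} does not record.

\begin{definition}[Reweighting rule]\label{def:rew}
The rules are \emph{reweighting with reach $\nu$} if every output is a convex combination $\sum_mp_mx_m+\sum_bp_bv_b$ of non-Byzantine inputs $x_m$ and Byzantine inputs $v_b$, with
\[
\sum_bp_b\max_{m\in\RR}\|v_b-x_m\|\le\nu D,\qquad D:=\max_{m,m'\in\RR}\|x_m-x_{m'}\|.
\]
The coefficients may depend on the inputs in any way.
\end{definition}

\section{Preliminaries}\label{sec:pre}
\subsection{Assumptions}
\begin{assumption}[Network connectivity]\label{a:net}
$\beta:=1-\|(I-\frac1R\mathbf 1\mathbf 1^\top)W\|^2$ is positive.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:sm}
Each $f(\cdot;\xi)$ is $L$-smooth.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{a:gr}
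A fixed closed convex set $\cX$ contains all $x_n^t$ and $x_n^{t+\hf}$ with $n\in\RR$, and $\|\nabla f(x;\xi)\|\le M$ for all $x\in\cX$ and all $\xi$.
\end{assumption}
\begin{assumption}[Sampling]\label{a:sa}
The indices of the samples $\xi_n^t$ are uniform, mutually independent, and independent of $\cS$.
\end{assumption}

These are the assumptions of \cite{ye}, with the set $\cX$ made explicit. The proofs in \cite{ye} also need such a set, since they use $M$-Lipschitz continuity between the outputs of two runs. When Assumption \ref{a:sm} is dropped, $\nabla f$ denotes a fixed choice of subgradient.

We measure the network by the mixing time
\[
\tau:=\sum_{j\ge0}\delta(W^j)\ge1,\qquad \delta(P):=\frac12\max_{n,m}\sum_l|p_{nl}-p_{ml}|.
\]
Lemma \ref{lem:con} shows that $\tau\le\min\{\sqrt{2R},\,3+\ln R\}/\beta$. We require $\rho\tau\le1/4$, which therefore follows from the condition $\rho<\beta/(8\sqrt R)$ of \cite{ye}.

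All step sizes are proportional to $1/(t+k_0)$. We call the integer $k_0\ge2$ \emph{sufficiently large} if
\begin{equation}\label{eq:k0}
\sum_{j\ge0}\delta(W^j)(1+1/k_0)^{j+1}\le\frac65\tau
\end{equation}
and, when Assumption \ref{a:sm} is used, $\alpha^0\le1/L$. These conditions do not involve $Z$, $d$ or $k$.

\subsection{Dictionaries}
\begin{definition}[Dictionary and representation]\label{def:dict}
A \emph{dictionary} is a finite set $\Phi$ of maps $\phi:\cX\to\R^d$ such that $\|\phi(x)\|\le1$ and $\ip{\phi(x)-\phi(z)}{x-z}\ge0$ for all $x,z\in\cX$. A run is \emph{$(\Phi,\lambda,\epsilon)$-representable} if, for all $t<k$ and $n\in\RR$,
\begin{equation}\label{eq:rep}
x_n^{t+1}=\sum_{m\in\RR}p_{nm}^tx_m^{t+\hf}-\alpha^tM\sum_jc_{nj}^t\,\phi_{nj}^t(u_{nj}^t)+r_n^t ,
\end{equation}
where
\begin{itemize}
\item $P^t=[p^t_{nm}]$ is any row stochastic matrix;
\item each $\phi^t_{nj}$ lies in $\Phi$, and each $u_{nj}^t$ lies in the convex hull of $\{x_m^{t+\hf}\}_{m\in\RR}$;
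\item the finitely many coefficients $c_{nj}^t\ge0$ satisfy $\sum_jc_{nj}^t\le\lambda$, and $\|r_n^t\|\le\epsilon\alpha^tM$.
\end{itemize}
\end{definition}

In what follows, $\lambda$, $\epsilon$ and $H$ are non-negative constants, $|\Phi|\le e^H$, and $\Phi$ is independent of $\cS$. Everything else in \eqref{eq:rep} may depend on $\cS$ arbitrarily.

We say that an attack is \emph{directed by $\Phi$} if every Byzantine message $v$ equals $u$ or $u-\|v-u\|\phi(u)$. Here $u$ is a point in the convex hull of the current non-Byzantine messages, and $\phi\in\Phi$. Constant unit vectors are valid dictionary elements. So are the radial fields $\phi_a(x)=(x-a)/\|x-a\|$ with $\phi_a(a)=0$, since they are subgradients of convex functions. Three of the four attacks tested in \cite{ye} have small dictionaries.
\begin{itemize}
\item The sample-duplicating attack sends $v=u$ and needs no dictionary.
\item The sign-flipping attack sends $v=-u$ and is directed by $\{\phi_0\}$, so $H=0$.
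\item The Gaussian attack is directed by the radial fields centered at its messages, so $H=\ln(kRB)$. The same holds for any attack whose messages are independent of $\cS$.
\end{itemize}
We claim no small dictionary for the fourth attack, ALIE \cite{baruch}. It is covered by part (i) of the next lemma, which shows that representability excludes no rule and no attack.

\begin{lemma}[Representations]\label{lem:rep}
Let Assumptions \ref{a:net} and \ref{a:gr} hold, let $\rho\tau\le1/4$, and let $k_0$ be sufficiently large.
\begin{itemize}
\item[(i)] Every run is representable with $\lambda=0$ and $\epsilon=6\rho\tau$. It is also representable with $\lambda=12\rho\tau$, $\epsilon=0$ and $H=d\ln5$.
\item[(ii)] If the rules are reweighting with reach $\nu$ and the attack is directed by $\Phi$, then the run is $(\Phi,6\nu\tau,0)$-representable.
\item[(iii)] IOS has reach $2w/(1-3w)$ if each $q_n$ is at least the number of Byzantine neighbors and any $q_n$ neighbors weigh at most $w<1/3$. SCC has reach $2\sqrt w$ if the Byzantine neighbors weigh at most $w\le1$ and the clipping radius is at most $D/\sqrt w$.
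\end{itemize}
\end{lemma}

Our bounds depend on the representation through
\begin{equation}\label{eq:theta}
\Lambda:=(1+\lambda^2)\ln(2N)+\lambda^2H,\qquad \Theta:=\ln(2N)\sqrt{\Lambda/N}+\epsilon .
\end{equation}

\section{Generalization Error Analysis}\label{sec:ge}
In Theorems \ref{thm:sc}--\ref{thm:nc}, the rules satisfy Definition \ref{def:rho} with $\rho\tau\le1/4$, and $k_0$ is sufficiently large. The triple $(\Phi,\lambda,\epsilon)$ is any one for which the run is almost surely representable. By Lemma \ref{lem:rep}(i), such a triple always exists.

\subsection{Generalization Error with Strongly Convex Loss}
\begin{theorem}[Strongly convex loss]\label{thm:sc}
Let each $f(\cdot;\xi)$ be $\mu$-strongly convex, and set $\alpha^t=\frac1{\mu(t+k_0)}$. Write $\Theta_k:=\Theta+(1+\lambda)\sqrt{\tau/k}$.

(a) Under Assumptions \ref{a:net}--\ref{a:sa},
\begin{equation}\label{eq:main}
|\E G(\bar x^k)|\le\frac{2M^2}{\mu N}+\frac{12\rho\tau M^2}{\mu}\min\Big\{1,\ \frac{CL}{\mu}\Theta_k\Big\}.
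\end{equation}

(b) Under Assumptions \ref{a:net} and \ref{a:gr} alone, $|\E G(\bar x^k)|\le CM^2\Theta_k/\mu$. Moreover, for every $\gamma>0$, with probability at least $1-e^{-\gamma}$ over $\cS$,
\begin{equation}\label{eq:hp}
|G(x)-G(x^0)|\le\frac{CM^2}{\mu}\Big(\Theta_k+(1+\lambda)\sqrt{\gamma/N}\Big)
\end{equation}
simultaneously for all $(\Phi,\lambda,\epsilon)$-representable runs, with any order of samples, and all $x$ in the convex hull of $\{x_n^k\}_{n\in\RR}$.
\end{theorem}

The constant $c_1$ obtained in the proof of \eqref{eq:old} is at least $2/\beta$. Hence, even when the minimum equals one, \eqref{eq:main} replaces the factor $R$ by $O(\ln R)$ and has no term in $\chi$. For $\rho=0$ it gives the attack-free rate, whether or not $W$ is doubly stochastic. Combining part (b) with Lemma \ref{lem:rep}(ii) removes the floor altogether.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:sc}(b), let the rules be reweighting with reach $\nu$, and let the attack be directed by $\Phi$. Then, in every dimension,
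\[
|\E G(\bar x^k)|\le\frac{C(1+\nu\tau)M^2}{\mu}\bigg(\ln(2N)\sqrt{\frac{\ln(2N)+H}{N}}+\sqrt{\frac\tau k}\bigg).
\]
\end{corollary}

The attacker in Corollary \ref{cor} selects a direction and real coefficients for every message. The information about $\cS$ that it feeds into the run therefore grows without bound. Nevertheless, the bound charges only the entropy $H$ of one selection.

For an arbitrary rule and attack, the first representation in Lemma \ref{lem:rep}(i) leaves a floor of order at most $\rho^2\tau^2LM^2/\mu^2$. The second gives a rate of order $\sqrt{d/N}$, as expected from classical uniform convergence.

\subsection{Generalization Error with Convex Loss}
\begin{theorem}[Convex loss]\label{thm:c}
Let each $f(\cdot;\xi)$ be convex, and set $\alpha^t=\frac1{t+k_0}$. Write $T=\ln(k+k_0)$ and $\Psi=T\Theta+(1+\lambda)\sqrt{\tau/k_0}$. Under Assumptions \ref{a:net}--\ref{a:sa},
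\begin{equation}\label{eq:gen}
|\E G(\bar x^k)|\le\min\bigg\{CM^2\Psi,\ \ \frac{2M^2T}{N}+12\rho\tau M^2T\min\Big\{1,\frac1{\sqrt N}+CL\Psi\Big\}\bigg\}.
\end{equation}
The bound $CM^2\Psi$ needs only Assumptions \ref{a:net} and \ref{a:gr}.
\end{theorem}

In \cite[Theorem 2]{ye}, the part of the bound that survives as $N\to\infty$ grows like $\ln k$. For $\epsilon=0$, the corresponding part of \eqref{eq:gen} is at most $C(1+\lambda)M^2\sqrt{\tau/k_0}$. It does not grow with time, and it shrinks with the initial step size.

\subsection{Generalization Error with Non-Convex Loss}
\begin{theorem}[Non-convex loss]\label{thm:nc}
Set $\alpha^t=\frac1{L(t+k_0)}$. Under Assumptions \ref{a:net}--\ref{a:sa}, the bound \eqref{eq:gen} holds without convexity, with
\[
T=\frac{k}{Lk_0},\qquad \Psi=T\Big(\Theta+(1+\lambda)\sqrt{\tau/k+\tau/k_0}\Big).
\]
\end{theorem}

This bound grows linearly in $k$, as does that of \cite[Theorem 3]{ye}. The improvement is in the coefficient, which for $\epsilon=0$ and fixed $H$ has a factor that vanishes as $N$, $k$ and $k_0$ grow.

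\subsection{New Features}
Table \ref{tab} compares the terms added to the attack-free rates. Two features distinguish the new bounds.
\begin{itemize}
\item \textbf{Reweighting Is Cheap:} The matrices $P^t$ may depend on the data discontinuously. This can destroy stability, but for a strongly convex loss it costs only $\widetilde O(1/\sqrt N)$ in the long run.
\item \textbf{Directions Replace the Dimension:} For a strongly convex loss and a fixed network, a floor requires $\epsilon>0$ or $H$ of order $N$, up to logarithms. Either the attack or the rule can supply that many directions, as Section \ref{sec:low} shows.
\end{itemize}

\begin{table}[h]
\centering
\caption{Orders of the additional error terms. The last column takes $\epsilon=0$ and $\lambda=O(1)$, and omits powers of $\ln N$.}\label{tab}
\renewcommand{\arraystretch}{2}
\begin{tabular}{ccc}
\hline
loss & \cite{ye} & this paper\\
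\hline
strongly convex & $(\rho R+\chi\sqrt R)\frac{M^2}\mu+\frac{1_{\chi\ne0}M^2L\ln k}{\mu^2k}$ & $\min\{1,\frac{\rho\tau L}\mu\}\frac{M^2}\mu\big(\sqrt{\frac{1+H}N}+\sqrt{\frac\tau k}\big)$\\
convex & $(\rho R+\chi\sqrt R)M^2\ln k+1_{\chi\ne0}M^2L$ & $M^2\big(\sqrt{\frac{1+H}N}\ln(k+k_0)+\sqrt{\frac\tau{k_0}}\big)$\\
non-convex & $(\rho R+\chi\sqrt R+1_{\chi\ne0})\frac{M^2k}L$ & $\frac{M^2k}{Lk_0}\big(\sqrt{\frac{1+H}N}+\sqrt{\frac\tau k+\frac\tau{k_0}}\big)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Short runs]\label{rem:short}
Suppose that the attacker sees only the exchanged messages. Then $k/Z$ may be added to the entries of $\min\{1,\cdot\}$ in \eqref{eq:main} and \eqref{eq:gen}; see Appendix \ref{app:sc}. For fixed $H$ and $\epsilon=0$, the bound \eqref{eq:main} then tends to zero as $Z\to\infty$, uniformly in $k$. To see this, use the entry $k/Z$ when $k\le Z^{2/3}$, and the entry $CL\Theta_k/\mu$ otherwise.
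\end{remark}

\begin{remark}[Data poisoning]
Consider a server that takes an arbitrary convex combination of the workers' stochastic gradients. Let a minority of the workers hold poisoned data chosen independently of the clean samples. Our proof of Theorem \ref{thm:sc}(b) uses the distributions only through independence, and the network only through \eqref{eq:con}. We may therefore count all workers as non-Byzantine, treat poisoned samples as point masses, and take $\tau=1$ and $\lambda=\epsilon=0$. The gap on the clean data is at most $2|G|$ in magnitude, being a fixed multiple of $G$. The generalization error is thus $\widetilde O(\frac{M^2}{\mu}(N^{-1/2}+k^{-1/2}))$. In comparison, the stability bound of \cite{boudou} for this threat model, stated for constant step sizes, has a floor of order $M^2/\mu$ times the poisoned fraction.
\end{remark}

\section{Lower Bounds}\label{sec:low}
We examine the upper bounds on explicit instances. The graph is complete and $W=\frac1R\mathbf 1\mathbf 1^\top$, so $\tau=1$. The step size is that of Theorem \ref{thm:sc}. IOS uses equal weights and breaks ties by a fixed order on vectors.

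\subsection{Impact of the Attack}
\begin{theorem}[Tightness]\label{thm:low}
Let $B\ge1$, let $R\ge18B$ be divisible by $3$, and let $k\ge k_0\ge5$. Let IOS discard $B$ messages. Then it has reach $\nu=\frac{2B}{R-2B}$ and contraction constant $\rho=2\nu\le\frac14$. There are instances satisfying Assumptions \ref{a:net}--\ref{a:sa}, with $L\le2\mu$, for which the following hold.
\begin{itemize}
\item[(i)] With $d=1$, a sample-duplicating attack gives
\[
\E G(\bar x^k)\ge\frac{cM^2}\mu\Big(\frac1N+\frac B{R\sqrt N}\Big).
\]
\item[(ii)] For each integer $1\le h\le N/3$, an attack directed by a dictionary of size $2^h$ gives
\[
\E G(\bar x^k)\ge\frac{cM^2}\mu\Big(\frac BR\Big)^2\sqrt{\frac hN}.
\]
\end{itemize}
\end{theorem}

Here $\rho$ and $\lambda=6\nu$ are both of order $B/R$. Consider $k\ge N$ and $H\le N$. Theorems \ref{thm:sc} and \ref{thm:low} show that the worst-case generalization error in this setting is
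\[
\frac{M^2}\mu\bigg(\frac1N+\frac BR\frac1{\sqrt N}+\Big(\frac BR\Big)^2\sqrt{\frac HN}\bigg),
\]
up to a factor $O(\ln^{3/2}N)$. Taking $h=N/3$ shows that a floor of order $\rho^2M^2/\mu$ is unavoidable for unrestricted attacks.

\subsection{Impact of the Aggregation Rule}
In the next theorem, TM acts on all $R$ messages, including the agent's own. It drops the largest and the smallest value in each coordinate.

\begin{theorem}[TM overfits without an attack]\label{thm:tm}
Let $R\ge20$, $B=0$, $Z\ge1$ and $k_0\ge24R$. There is an instance satisfying Assumptions \ref{a:net}--\ref{a:sa}, with $M=4$, $L=12$ and $\mu=\frac1{2(R-2)}$, such that
\[
\lim_{k\to\infty}\E G(\bar x^k)\ge\frac{M^2}{20\mu R}\quad\text{for TM},\qquad
\limsup_{k\to\infty}|\E G(\bar x^k)|\le\frac{CM^2\ln^{3/2}(2N)}{\mu\sqrt N}\quad\text{for IOS},
\]
where IOS discards one message. Both rules satisfy $\rho\tau\le1/4$.
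\end{theorem}

The lower bound does not depend on $Z$, while the upper bound vanishes as $Z\to\infty$. TM chooses different weights in different coordinates, so it can create new directions without help from an attacker. The instance has dimension exponential in $N$, and it makes no claim about typical data.

\section{Conclusions}\label{sec:con}
We have sharpened the generalization bounds of Ye and Ling by accounting for the directions available to the attack and to the aggregation rule. For a strongly convex loss, IOS and SCC have no generalization floor in any dimension against attacks with small dictionaries. TM can have a floor even without an attack. These results concern the generalization error only, and the optimization error still has its own floor. We have not determined the optimal logarithmic factors, the optimal dependence on $L/\mu$ and $\tau$, or whether the terms in $k^{-1/2}$ and $k_0^{-1/2}$ are needed for smooth losses.

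\appendices

\section{Proof of Theorem \ref{thm:sc}}\label{app:sc}
We first prove bounds that serve all three losses, using the lemmas in Appendix \ref{app:lem}. Let $\mu$ be the strong convexity modulus, $0$ or $-L$ in the three respective cases. Then
\begin{equation}\label{eq:mono}
\ip{\nabla f(x;\xi)-\nabla f(z;\xi)}{x-z}\ge\mu\|x-z\|^2 .
\end{equation}
For $0\le t<k$ put $\omega_t:=\prod_{j=t+1}^{k-1}(1-\mu\alpha^j)>0$, and define
\[
T:=\sum_{t<k}\alpha^t\omega_t,\qquad V^2:=\sum_{t<k}(\alpha^t\omega_t)^2,\qquad \Psi:=T\Theta+(1+\lambda)\sqrt\tau\,V .
\]
Let $\cT:=\{t<k:\omega_t\ge\max_j\omega_j/N\}$. For each step size we will verify that
\begin{equation}\label{eq:tail}
\sum_{t<k,\ t\notin\cT}\alpha^t\omega_t\le T/N .
\end{equation}
We write $\Pi$ for the projection onto $\cX$. We condition on $\Phi$ whenever Lemma \ref{lem:chain} is applied.

\subsection{Bound Without Smoothness}
Apply Lemma \ref{lem:chain} with $g=f$ and $K=M$ to the families from Lemma \ref{lem:comp}. The parameters are $A=8MT\sqrt{1+\lambda^2}$, $h=C\Lambda/(1+\lambda^2)$, and $e_0$ from \eqref{eq:e0}. Note that $(1+\lambda)/\sqrt N\le C\Theta$. With probability at least $1-e^{-\gamma}$, every convex combination $x$ of the final models of every representable run therefore satisfies
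\begin{equation}\label{eq:B}
|G(x)-G(x^0)|\le CM^2\big(\Psi+(1+\lambda)T\sqrt{\gamma/N}\big).
\end{equation}
Integrating this tail bound and using $\E G(x^0)=0$ gives
\begin{equation}\label{eq:B2}
|\E G(\bar x^k)|\le CM^2\Psi .
\end{equation}

\subsection{Bound With Smoothness}
Define a reference run, with the same draws, by
\[
y_n^0=x^0,\qquad y_n^{t+\hf}=\Pi\big(y_n^t-\alpha^t\nabla f(y_n^t;\xi_n^t)\big),\qquad y_n^{t+1}=\sum_mw_{nm}y_m^{t+\hf}.
\]
Since $\alpha^t\le1/L$, the projected gradient map is $(1-\mu\alpha^t)$-Lipschitz. The actual run applies the same map, because $x_n^{t+\hf}\in\cX$. By Definition \ref{def:rho} and Lemma \ref{lem:con}, its aggregation differs from multiplication by $W$ by at most $6\rho\tau M\alpha^t$ at each agent. Induction on $\max_n\|x_n^t-y_n^t\|$ gives
\begin{equation}\label{eq:close}
\|\bar x^k-\bar y^k\|\le6\rho\tau MT .
\end{equation}

Next we bound the generalization error of the reference run. Replace $\xi_{m,i}$ by an independent copy, and let $d^t\in\R^R$ list the resulting displacements of the models $y_n^t$. Let $I_t$ indicate that agent $m$ draws index $i$ at time $t$, so that $\E I_t=1/Z$. With $e_m$ the $m$-th unit vector, we have entrywise
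\[
d^{t+1}\le W\big((1-\mu\alpha^t)d^t+2\alpha^tMI_te_m\big).
\]
The expected displacement of $\bar y^k$ is therefore at most $\frac{2M}{RZ}\sum_t\alpha^t\omega_t\mathbf 1^\top W^{k-t}e_m$. Since $W\mathbf 1=\mathbf 1$, the average of this bound over the $N$ pairs $(m,i)$ is $2MT/N$. By exchangeability of a sample and its copy, $\E G(\bar y^k)$ is the average over $(m,i)$ of the expected change in $f(\bar y^k;\xi_{m,i})$. Hence
\begin{equation}\label{eq:ref}
|\E G(\bar y^k)|\le2M^2T/N .
\end{equation}

Now fix $\theta\in[0,1]$ and put $x_\theta=\theta\bar x^k+(1-\theta)\bar y^k$. The reference run satisfies \eqref{eq:con}, and it satisfies \eqref{eq:rep} with $P^t=W$ and no other terms. So Lemma \ref{lem:comp} applies to both runs. Consequently $x_\theta$ is approximated to the same accuracy by the family $\{\theta\pp+(1-\theta)\pp':\pp,\pp'\in\cP_s\}$. This family has at most $|\cP_s|^2$ members, each of which reads at most $8s$ samples. Apply Lemma \ref{lem:chain} with $g=\nabla f$ and $K=L$, and integrate the tail. We obtain
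\[
\E\|\nabla G(x_\theta)\|\le\E\|\nabla G(x^0)\|+CLM\Psi\le M/\sqrt N+CLM\Psi .
\]
We also have $\|\nabla G(x_\theta)\|\le2M$ and
\[
|G(\bar x^k)-G(\bar y^k)|\le\|\bar x^k-\bar y^k\|\int_0^1\|\nabla G(x_\theta)\|\,d\theta .
\]
Together with \eqref{eq:close} and \eqref{eq:ref}, these give
\begin{equation}\label{eq:A}
|\E G(\bar x^k)|\le\frac{2M^2T}N+12\rho\tau M^2T\min\Big\{1,\frac1{\sqrt N}+CL\Psi\Big\}.
\end{equation}

For Remark \ref{rem:short}, condition on the drawn indices and on the attacker's own randomness. Both outputs then depend only on the drawn samples, of which there are at most $kR$. An undrawn sample contributes zero to $\E[G(\bar x^k)-G(\bar y^k)]$. By \eqref{eq:close}, a drawn sample contributes at most $12\rho\tau M^2T/N$ in magnitude. This yields the entry $kR/N=k/Z$.

\subsection{Strongly Convex Step Size}
Here $\omega_t=\frac{t+k_0}{k+k_0-1}$, so every product $\alpha^t\omega_t$ equals $\frac1{\mu(k+k_0-1)}$. Thus $T\le1/\mu$, $V=T/\sqrt k$ and $\Psi\le\Theta_k/\mu$. A time $t\notin\cT$ satisfies $t<\frac{k+k_0-1}N-k_0\le\frac kN-1$. There are at most $k/N$ such times, which proves \eqref{eq:tail}.

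Part (b) now follows from \eqref{eq:B} and \eqref{eq:B2}. Part (a) follows from \eqref{eq:A}, since $1/\sqrt N\le L\Theta_k/\mu$. \hfill$\square$

\section{Proof of Theorem \ref{thm:c}}
With $\mu=0$, every $\omega_t$ equals one, so \eqref{eq:tail} is trivial. Moreover, $\sum_{t<k}\alpha^t\le\ln(k+k_0)$ and $V^2\le1/(k_0-1)\le2/k_0$. Substituting these into \eqref{eq:B2} and \eqref{eq:A} proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:nc}}
With $\mu=-L$,
\[
\omega_t=\frac{k+k_0}{t+k_0+1},\qquad \alpha^t\omega_t=\frac{k+k_0}L\Big(\frac1{t+k_0}-\frac1{t+k_0+1}\Big).
\]
Hence $T=k/(Lk_0)$ and $V^2\le T\alpha^0\omega_0\le T^2(1/k+1/k_0)$. A time $t\notin\cT$ satisfies $t+k_0\ge Nk_0$. If such times exist, the sum in \eqref{eq:tail} is at most $\frac{k+k_0}{LNk_0}-\frac1L\le\frac TN$. Substituting into \eqref{eq:B2} and \eqref{eq:A} proves the theorem. \hfill$\square$

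\section{Proof of Theorem \ref{thm:low}}
The reach follows from Lemma \ref{lem:rep}(iii) with $w=B/(R+B)$; the proof of that part uses no condition on $\rho$. IOS keeps as many Byzantine messages as it discards non-Byzantine ones. Pairing them shows that its output is within $\nu D\le2\nu\max_m\|x_m-\bar x\|$ of the non-Byzantine mean $\bar x$. Thus $\rho=2\nu$ is a valid contraction constant.

In both instances, $x^0=0$ and $\cX$ is the ball of radius $1/\mu$ around the origin. The non-Byzantine agents form three groups of size $R/3>B$. When they share a model $x$, we write each message as $(1-\alpha^t\mu)x+\alpha^t\ell$ and call $\ell$ its label. IOS acts on the labels as it does on the messages.

In each instance we check that the farthest label always belongs to group 1 or group 2. All agents in such a group have the same label, and there are more than $B$ of them. Hence every agent can discard that label without discarding its own message. The agents therefore continue to share one model.

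\subsection{Sample-Duplicating Attack}
Let $f(x;a)=\frac\mu2x^2-ax$, so that $L=\mu$ and $M=2$. Groups 1 and 2 always have $a=1$ and $a=-1$, respectively. In group 3, $a$ is uniform on $\{\pm\frac12\}$. Labels equal samples, and all messages stay in $\cX$. Let $\zeta$ be the mean of all $N$ samples. Then $G(x)=\zeta x$.

Put $\sigma=1$ if $\zeta\ge0$, and $\sigma=-1$ otherwise. The Byzantine agents duplicate an agent with label $\sigma$. Let $Y^t$ be the sum of the labels of group 3 at time $t$. A farthest label is always $\pm1$, so the retained labels sum to $Y^t+\sigma b^t$ for some $b^t\in[0,2B]$. If $\sigma Y^t\ge0$, the mean has sign $\sigma$ at every removal. In that case only the label $-\sigma$ is discarded, and $b^t=2B$. Unrolling the update gives
\[
\E G(\bar x^k)=\frac1R\sum_{t<k}\alpha^t\omega_t\big(\E[\zeta Y^t]+\E[|\zeta|b^t]\big).
\]

The samples not drawn at time $t$ are centered and independent of $Y^t$, apart from the deterministic ones, which cancel. So $\E[\zeta\mid Y^t]=Y^t/N$. This gives $\E[\zeta Y^t]=R/(12N)$. Since $b^t\ge B(1+\sigma\operatorname{sign}Y^t)$, it also gives
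\[
\E[|\zeta|b^t]\ge B\,\E|\zeta|+B\,\E[\zeta\operatorname{sign}Y^t]\ge B\,\E|\zeta| .
\]
By H\"older's inequality, any non-zero random variable $X$ with finite fourth moment satisfies
\begin{equation}\label{eq:holder}
\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}.
\end{equation}
Applied to a sum of $N/3$ independent signs, this yields $\E|\zeta|\ge1/(6\sqrt N)$. Finally, $T\ge1/(2\mu)$ for $k\ge k_0$, which proves (i).

\subsection{Attack With a Large Dictionary}
Index the coordinates by $0$ and by $v\in\{\pm1\}^h$. For $|a|\le1$ and $\kappa_v\in\{0,1\}$, let
\[
f(x;a,\kappa)=\frac\mu2\|x\|^2+\frac\mu2\sum_v\kappa_vx_v^2-ax_0 ,
\]
so that $L=2\mu$ and $M=3$. Groups 1 and 2 have $\kappa=0$, with $a=1$ and $a=-1$, respectively. A sample of group 3 has $a=0$ and $\kappa_v=(1-bv_i)/2$, where $i\in\{1,\dots,h\}$ and $b\in\{\pm1\}$ are independent and uniform. Let $S_i$ be the sum of the signs $b$ over the samples with index $i$. Then
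\[
G(x)=\frac\mu{4N}\sum_vx_v^2\sum_iv_iS_i .
\]

Choose $v^*$ such that $v_i^*S_i=|S_i|$ for all $i$. The Byzantine agents send the label $e_{v^*}/3$. Their message is the midpoint of the messages of groups 1 and 2, shifted along $e_{v^*}$. The attack is therefore directed by the $2^h$ constant fields $-e_v$. All messages stay in $\cX$.

We show by induction that only the coordinates $0$ and $v^*$ are non-zero, and that $X^t:=\mu x_{v^*}^t\in[0,\frac13]$. Under this hypothesis, the labels of groups 1 and 2 are $\pm e_0$. All other labels are multiples of $e_{v^*}$ of length at most $\frac13$. Let $m_0$ be coordinate $0$ of the current mean label. These other labels are at squared distance at most $m_0^2+\frac49$ from the mean. One of $\pm e_0$ is at squared distance at least $(1+|m_0|)^2$. So only the labels $\pm e_0$ are discarded, and
\[
X^{t+1}=\big(1-\alpha^t\mu(1+\vartheta^t)\big)X^t+\alpha^t\mu\frac B{3R}\qquad\text{for some }\vartheta^t\in[0,\tfrac13].
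\]
This closes the induction.

The recursion also gives $\frac B{6R}-X^{t+1}\le(1-2\alpha^t\mu)(\frac B{6R}-X^t)$. Since $\prod_{t<k}(1-2\alpha^t\mu)\le\frac{k_0-1}{k+k_0-1}\le\frac12$, we obtain $X^k\ge B/(12R)$.

Put $m=N/(3h)\ge1$. Then $\E S_i^2=m$ and $\E S_i^4\le m+3m^2\le4m^2$, so \eqref{eq:holder} gives $\E|S_i|\ge\sqrt m/2$. Therefore
\[
\E G(\bar x^k)\ge\frac1{4\mu N}\Big(\frac B{12R}\Big)^2\,\frac h2\sqrt{\frac N{3h}},
\]
which proves (ii). \hfill$\square$

\section{Proof of Theorem \ref{thm:tm}}
\subsection{The Instance}
Let $x=(u_1,u_2,u_3)$, where the coordinates of each block are indexed by the $N$-element subsets $A$ of $\{1,\dots,2N\}$. Let $\psi(u)=\|u\|^2/2$ for $\|u\|\le1$, and $\psi(u)=\|u\|-\frac12$ otherwise. This function is convex and $1$-smooth, with $\nabla\psi(u)=u/\max\{1,\|u\|\}$. It satisfies $\psi(u)\ge\frac38\|u\|^2$ for $\|u\|\le2$.

Agent $l\in\{1,2,3\}$ has a deterministic sample, with loss
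\[
\psi(4u_l-u_1-u_2-u_3)+\frac\mu2\|x\|^2 .
\]
The samples of each agent $n\ge4$ are uniform on $\{1,\dots,2N\}$, and sample $\xi$ has loss
\[
\sum_{l=1}^3\psi(\Pi_\xi u_l)+\frac\mu2\|x\|^2 ,
\]
where $\Pi_\xi$ sets the coordinates $A\ni\xi$ to zero.

All these losses are $\mu$-strongly convex and $12$-smooth. On the ball $\cX$ of radius $4$, their gradients have norm at most $\sqrt{11}+4\mu\le4$. They are all minimized at the origin and $\alpha^t\le1/12$, so a local step does not increase the norm. We start from $x^0=(u,u,u)$, where $u$ has positive entries and $\|u\|=1$.

IOS returns convex combinations, so its run stays in $\cX$ and is representable with $\lambda=\epsilon=0$. Its contraction constant is $1/(R-1)$. The claim for IOS thus follows from Theorem \ref{thm:sc}(b).

In each coordinate, the output of TM differs from the mean by at most $1/(R-2)$ times the largest deviation from the mean. Summing squares over the coordinates gives the contraction constant $\sqrt R/(R-2)\le1/4$.

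\subsection{The Run of TM}
All agents compute the same aggregate. We show by induction that their common model is $(u^t,u^t,u^t)$, where $u^t$ has positive entries and $\|u^t\|\le2$. In particular, the run stays in $\cX$.

Let $\sigma_A=u_A^t/\max\{1,\|u^t\|\}$, and consider coordinate $A$ of any block. After subtracting the common term $\mu u_A^t$, the gradients of agents 1, 2 and 3 are $3\sigma_A$, $-\sigma_A$ and $-\sigma_A$, in some order. The other gradients lie in $[0,u_A^t]\subseteq[0,2\sigma_A]$. TM therefore drops $3\sigma_A$ and one copy of $-\sigma_A$. Since $\alpha^t=2(R-2)/(t+k_0)$,
\[
u_A^{t+1}=u_A^t\Big(1+\frac{g_t-c_{t,A}}{t+k_0}\Big),\qquad
g_t:=\frac2{\max\{1,\|u^t\|\}}-1,\qquad
c_{t,A}:=\sum_{n\ge4}\frac{2\cdot1_{\xi_n^t\notin A}}{\max\{1,\|\Pi_{\xi_n^t}u^t\|\}} .
\]
Here $g_t\in[0,1]$ and $0\le c_{t,A}\le2R<k_0$. So the entries stay positive, and $\|u^{t+1}\|\le(1+g_t)\|u^t\|\le2$. This closes the induction.

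Fix $\cS$. Call $A$ \emph{covering} if it contains every sample of the agents $n\ge4$. There are fewer than $N$ such samples, so a covering set $A^*$ exists. For covering $A$ we have $c_{t,A}=0$, so $u_A^t$ is non-decreasing and converges.

For any other $A$, fix a sample outside $A$. It is drawn with probability $1/Z$ at each time, independently, and then $c_{t,A}\ge1$. The ratio $u_A^t/u_{A^*}^t$ never increases, and at those times it is multiplied by at most $1-\frac1{t+k_0+1}$. Its expectation is thus at most its initial value times $\prod_{j<t}(1-\frac1{Z(j+k_0+1)})$, which tends to zero. By monotonicity, the ratio tends to zero almost surely.

Hence $u^t$ converges almost surely to a vector $u^\infty$ supported on the covering sets. If $\|u^\infty\|<2$, then $g_t$ has a positive limit and $u_{A^*}^t$ diverges, which is impossible. So $\|u^\infty\|=2$.

Every training sample $\xi$ satisfies $\Pi_\xi u^\infty=0$. A fresh sample satisfies $\E_\xi\|\Pi_\xi u^\infty\|^2=\|u^\infty\|^2/2=2$, and hence $\E_\xi\psi(\Pi_\xi u^\infty)\ge\frac34$. Therefore, almost surely,
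\[
\lim_{k\to\infty}G(\bar x^k)\ge\frac{R-3}R\cdot\frac94\ge\frac85\ge\frac{M^2}{20\mu R}.
\]
Bounded convergence completes the proof. \hfill$\square$

\section{Useful Lemmas and Their Proofs}\label{app:lem}
Let $D^t$ and $D^{t+\hf}$ be the diameters of $\{x_n^t\}_{n\in\RR}$ and $\{x_n^{t+\hf}\}_{n\in\RR}$. In Lemmas \ref{lem:con} and \ref{lem:comp} we write the local step as $x_n^{t+\hf}=\Pi(x_n^t-\alpha^t\nabla f(x_n^t;\xi_n^t))$, with all $x_n^t\in\cX$. This covers both the actual run and the reference run.

\subsection{Consensus and Representations}
\begin{lemma}[Consensus]\label{lem:con}
Under Assumption \ref{a:net}, $\tau\le\min\{\sqrt{2R},3+\ln R\}/\beta$, and \eqref{eq:k0} holds for all large $k_0$. If also Assumption \ref{a:gr}, $\rho\tau\le1/4$ and \eqref{eq:k0} hold, then every run satisfies
\begin{equation}\label{eq:con}
D^{t+\hf}\le6\tau M\alpha^t,\qquad D^t\le8\tau M\alpha^t .
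\end{equation}
\end{lemma}
\begin{proof}
Let $U=I-\frac1R\mathbf 1\mathbf 1^\top$. Since $W\mathbf 1=\mathbf 1$, we have $UW=UWU$, and hence $UW^j=(UW)^j$ for $j\ge1$. Two rows of $W^j$ thus differ by at most $\sqrt2(1-\beta)^{j/2}$ in Euclidean norm. It follows that
\[
\delta(W^j)\le\min\big\{1,\sqrt{R/2}\,(1-\beta)^{j/2}\big\}.
\]
Summing the second entry gives $\tau\le\sqrt{2R}/\beta$. Comparison with an integral gives $\tau\le1+(\ln(R/2)+2)/\beta\le(3+\ln R)/\beta$. Dominated convergence gives \eqref{eq:k0} for large $k_0$.

Multiplication by a row stochastic matrix $P$ multiplies the diameter of a collection of vectors by at most $\delta(P)$. Indeed, the difference of two rows of $P$ is a difference of two probability vectors, scaled by at most $\delta(P)$. A local step moves each model by at most $M\alpha^t$. An aggregation differs from multiplication by $W$ by at most $\rho D^{t+\hf}$ at each agent. Unrolling from the common initial point gives
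\[
D^{t+\hf}\le\sum_{j=0}^t2M\alpha^{t-j}\delta(W^j)+\sum_{j=0}^{t-1}2\rho D^{t-j-\hf}\delta(W^j).
\]
We have $\alpha^{t-j}\le(1+1/k_0)^j\alpha^t$. By induction and \eqref{eq:k0}, the right-hand side is at most $\frac65\tau(2+12\rho\tau)M\alpha^t\le6\tau M\alpha^t$. Finally, $D^t\le D^{t+\hf}+2M\alpha^t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
(i) Take $P^t=W$. The remaining error has norm at most $6\rho\tau M\alpha^t$, which gives the first representation. For the second, let $\Phi$ consist of the constant fields given by a $\frac12$-net of the unit sphere with at most $5^d$ points. Every unit vector has inner product at least $\frac12$ with some point of the net. So the convex hull of the net contains the ball of radius $\frac12$, and $\lambda=12\rho\tau$ suffices.

(ii) Substitute $v_b=u_b-\|v_b-u_b\|\phi_b(u_b)$ in Definition \ref{def:rew}. The vector $\sum_mp_mx_m+\sum_bp_bu_b$ is a convex combination of non-Byzantine messages. The remaining coefficients satisfy $\sum_bp_b\|v_b-u_b\|\le\nu D^{t+\hf}\le6\nu\tau M\alpha^t$.

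(iii) Both rules return convex combinations of their inputs. For SCC, let $w_b$ be the fixed weight of input $v_b$. Then $p_b\le w_b$ and $p_b\|v_b-x_n\|\le w_bD/\sqrt w$. The reach is therefore at most $\sqrt w+w\le2\sqrt w$.

For IOS, the Byzantine inputs weigh at most $w$, and the remaining inputs always weigh at least $1-w$. There is nothing to prove if no Byzantine input survives. Otherwise, some non-Byzantine input $x_l$ was discarded. Let $y$ be the weighted average at that moment, and put $r=\|x_l-y\|$. All Byzantine inputs then present lie within $r$ of $y$, and the non-Byzantine inputs then present weigh at least $1-2w$. Hence $y$ is within $\frac{wr}{1-2w}$ of the weighted mean of the latter. It follows that
\[
\|x_m-y\|\le D+\frac{wr}{1-2w}\qquad\text{for all }m\in\RR .
\]
Taking $m=l$ gives $r\le\bar r:=\frac{1-2w}{1-3w}D$. Substituting back gives $\|x_m-y\|\le\bar r$ for all $m$. Each surviving Byzantine input is thus within $2\bar r$ of every $x_m$. The final coefficients of these inputs sum to at most $\frac w{1-w}$, so the reach is at most $\frac{2w}{1-3w}$.
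\end{proof}

\subsection{Compression of a Run}
A \emph{level} is a number $s=2^j$ with $j$ an integer and $\frac18\le s\le N$. A map on datasets \emph{reads} a fixed set of positions if it depends only on the samples in those positions.

\begin{lemma}[Compression]\label{lem:comp}
Let Assumption \ref{a:gr}, \eqref{eq:mono} and \eqref{eq:tail} hold, and fix $(\Phi,\lambda,\epsilon)$. For each level $s$ there is a family $\cP_s$ of maps from datasets to $\cX$ with the following properties.
\begin{itemize}
\item[(i)] Each map reads at most $4s$ samples, $\ln|\cP_s|\le Cs\Lambda/(1+\lambda^2)$, and $\cP_{1/8}$ contains only the constant map $x^0$.
\item[(ii)] For every $\cS$, every run satisfying \eqref{eq:rep} and \eqref{eq:con}, and every $x$ in the convex hull of $\{x_n^k\}_{n\in\RR}$, some $\pp\in\cP_s$ satisfies
\begin{equation}\label{eq:e0}
\|x-\pp(\cS)\|\le8MT\sqrt{\frac{1+\lambda^2}s}+e_0,\qquad
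e_0:=12(1+\lambda)\sqrt\tau MV+2\epsilon MT+\frac{2(1+\lambda)MT}N .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: the family.} For $t\in\cT$, round $\max\{\alpha^t,T/(s\omega_t)\}$ up to a power of two, multiply it by $1+\lambda^2$, and call the result $\eta_t$. Since $\alpha^t\omega_t\le T$, the numbers being rounded lie between $T/(s\omega_t)$ and $\max\{1,s\}T/(s\omega_t)$. By the definition of $\cT$, they differ from each other by a factor of at most $N^2$. So $\eta_t$ takes $J\le2+2\log_2N\le2N$ values.

With $\eta$ ranging over these values, define two kinds of moves:
\[
\text{data move: }z\mapsto\Pi\big(z-\eta\nabla f(z;\xi_{n,i})\big),\qquad
\text{dictionary move: }z\mapsto\Pi\Big(z-\frac\eta\lambda M\phi(z)\Big),\quad\phi\in\Phi .
\]
There are no dictionary moves if $\lambda=0$. A member of $\cP_s$ starts at $x^0$ and applies a fixed list of moves. The list has at most $\frac{4s}{1+\lambda^2}$ data moves and at most $\frac{4\lambda^2s}{1+\lambda^2}$ dictionary moves, in any order. A data move is specified by $\eta$ and the position $(n,i)$. Counting the orders of the two kinds and the choices for each move gives
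\[
\ln|\cP_s|\le(4s+1)\ln2+4s\ln(NJ)+\frac{4\lambda^2sH}{1+\lambda^2}.
\]
At $s=\frac18$ the list is empty. This proves (i).

\emph{Step 2: a random list.} Fix $\cS$, the run and $x=\sum_n\pi_n^kx_n^k$, where $\pi^k$ is a probability vector. Define probability row vectors backwards by $\pi^t=\pi^{t+1}P^t$. All these objects are now deterministic. Expectations below refer only to the following construction.

Start from $z^0=x^0$, and make no move at times $t\notin\cT$. At a time $t\in\cT$, make two independent random choices.
\begin{itemize}
\item With probability $\pi_m^t\alpha^t/\eta_t$ for each $m$, apply the data move with $\eta_t$ and $\xi_m^t$. With the remaining probability, do nothing. Call the result $z^{t+\hf}$.
\item With probability $\pi_n^{t+1}c_{nj}^t\lambda\alpha^t/\eta_t$ for each $(n,j)$, apply the dictionary move with $\eta_t$ and $\phi_{nj}^t$. With the remaining probability, do nothing. Call the result $z^{t+1}$.
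\end{itemize}
These probabilities are valid because $\eta_t\ge(1+\lambda^2)\alpha^t$. The expected number of data moves is $\sum_{t\in\cT}\alpha^t/\eta_t\le s/(1+\lambda^2)$. The expected number of dictionary moves is at most $\lambda^2$ times this bound. We track
\[
Q^t:=\sum_m\pi_m^t\E\|x_m^t-z^t\|^2,\qquad Q^{t+\hf}:=\sum_m\pi_m^t\E\|x_m^{t+\hf}-z^{t+\hf}\|^2 .
\]
In the next three steps we write $\alpha=\alpha^t$, $\eta=\eta_t$ and $g_m=\nabla f(\cdot;\xi_m^t)$.

\emph{Step 3: the local step, for $t\in\cT$.} Condition on $z=z^t$, and write $z^{t+\hf}=\Pi(z-\hat g)$. Then $\E\hat g=\alpha\sum_m\pi_m^tg_m(z)$ and $\E\|\hat g\|^2\le\alpha\eta M^2$. Put $\tilde x=\sum_m\pi_m^tx_m^t$. By \eqref{eq:mono},
\begin{align*}
\sum_m\pi_m^t\ip{x_m^t-z}{\alpha g_m(x_m^t)-\E\hat g}
&=\alpha\sum_m\pi_m^t\Big(\ip{x_m^t-z}{g_m(x_m^t)-g_m(z)}+\ip{x_m^t-\tilde x}{g_m(z)}\Big)\\
&\ge\alpha\mu\sum_m\pi_m^t\|x_m^t-z\|^2-\alpha MD^t .
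\end{align*}
Also, $\E\|\alpha g_m(x_m^t)-\hat g\|^2\le2\alpha^2M^2+2\alpha\eta M^2\le4\alpha\eta M^2$. We use the non-expansiveness of $\Pi$, expand the square, and apply \eqref{eq:con} and $1-2\mu\alpha\le(1-\mu\alpha)^2$. This gives
\begin{equation}\label{eq:half}
Q^{t+\hf}\le(1-\mu\alpha)^2Q^t+16\tau\alpha^2M^2+4\alpha\eta M^2 .
\end{equation}

\emph{Step 4: the aggregation step, for $t\in\cT$.} Write the three terms of \eqref{eq:rep} as $x_n^{t+1}=a_n-b_n+r_n$, and put $\bar a=\sum_n\pi_n^{t+1}a_n$. Condition on $z=z^{t+\hf}$, and write $z^{t+1}=\Pi(z-\hat b)$. Then
\[
\E\hat b=\alpha M\sum_{n,j}\pi_n^{t+1}c_{nj}\phi_{nj}(z),\qquad\E\|\hat b\|^2\le\alpha\eta M^2 .
\]
The points $a_n$, $\bar a$ and $u_{nj}$ lie in a set of diameter $D^{t+\hf}$. Replacing $a_n$ and $\bar a$ by $u_{nj}$, and using the monotonicity of $\phi_{nj}$, we get
\begin{align*}
\sum_n\pi_n^{t+1}\ip{a_n-z}{b_n-\E\hat b}
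&=\alpha M\sum_{n,j}\pi_n^{t+1}c_{nj}\Big(\ip{a_n-z}{\phi_{nj}(u_{nj})}-\ip{\bar a-z}{\phi_{nj}(z)}\Big)\\
&\ge-2\lambda\alpha MD^{t+\hf}.
\end{align*}
Next, $\E\|b_n-\hat b\|^2\le2\lambda^2\alpha^2M^2+2\alpha\eta M^2\le4\alpha\eta M^2$. Jensen's inequality and $\pi^t=\pi^{t+1}P^t$ give
\begin{equation}\label{eq:jensen}
\sum_n\pi_n^{t+1}\|a_n-z\|^2\le\sum_m\pi_m^t\|x_m^{t+\hf}-z\|^2 .
\end{equation}
Since $x_n^{t+1}\in\cX$, we have $\|x_n^{t+1}-z^{t+1}\|\le\|(a_n-z)-(b_n-\hat b)\|+\epsilon\alpha M$. Minkowski's inequality and \eqref{eq:con} now yield
\begin{equation}\label{eq:full}
\sqrt{Q^{t+1}}\le\sqrt{Q^{t+\hf}+24\lambda\tau\alpha^2M^2+4\alpha\eta M^2}+\epsilon\alpha M .
\end{equation}

\emph{Step 5: times $t\notin\cT$.} Here $z^{t+1}=z^t=z$, and
\[
\|x_m^{t+\hf}-z\|\le\|x_m^t-z-\alpha(g_m(x_m^t)-g_m(z))\|+\alpha M .
\]
By \eqref{eq:mono}, the square of the first term on the right is at most $(1-\mu\alpha)^2\|x_m^t-z\|^2+4\alpha^2M^2$. Moreover, $\|x_n^{t+1}-a_n\|\le(\lambda+\epsilon)\alpha M$. With \eqref{eq:jensen}, these give
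\begin{equation}\label{eq:skip}
\sqrt{Q^{t+1}}\le\sqrt{(1-\mu\alpha)^2Q^t+4\alpha^2M^2}+(1+\lambda+\epsilon)\alpha M .
\end{equation}

\emph{Step 6: summation.} We have $\eta_t\le2(1+\lambda^2)(\alpha^t+T/(s\omega_t))$. So \eqref{eq:half}, \eqref{eq:full} and \eqref{eq:skip} give, for every $t<k$,
\[
\sqrt{Q^{t+1}}\le\sqrt{(1-\mu\alpha^t)^2Q^t+A_t}+B_t ,
\]
where
\[
A_t:=36(1+\lambda)^2\tau(\alpha^tM)^2+\frac{16(1+\lambda^2)M^2T\alpha^t}{s\omega_t},\qquad
B_t:=\big(\epsilon+(1+\lambda)1_{t\notin\cT}\big)\alpha^tM .
\]
Recall that $Q^0=0$ and that $\sqrt{(a+b)^2+A}\le\sqrt{a^2+A}+b$ for $a,b,A\ge0$. By induction and \eqref{eq:tail},
\[
\sqrt{Q^k}\le\Big(\sum_t\omega_t^2A_t\Big)^{1/2}+\sum_t\omega_tB_t\le4MT\sqrt{\frac{1+\lambda^2}s}+\frac{e_0}2 .
\]

By Jensen's inequality, $\E\|x-z^k\|^2\le Q^k$. By Markov's inequality, each of the following events has probability at most $\frac14$: the list has too many data moves; it has too many dictionary moves; $\|x-z^k\|>2\sqrt{Q^k}$. Some list avoids all three events, and it is the required member of $\cP_s$.
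\end{proof}

\subsection{Chaining}
We use Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{pinelis}. It states that a sum of at most $N$ independent centered vectors, each of norm at most $b$, has norm exceeding $b\sqrt{2N\gamma}$ with probability at most $2e^{-\gamma}$.

\begin{lemma}[Chaining]\label{lem:chain}
Let $A>0$, $e_0\ge0$ and $h\ge1$. For each level $s$, let $\cP_s$ be a fixed family of at most $e^{hs}$ maps from datasets to $\cX$, each reading at most $8s$ samples. Let $\cP_{1/8}$ contain only the constant map $x^0$. Define
\[
\mathcal K(\cS):=\Big\{x\in\cX:\ \min_{\pp\in\cP_s}\|x-\pp(\cS)\|\le A/\sqrt s+e_0\ \text{ for every level }s\Big\}.
\]
Let $g(x;\xi)$ take values in a Euclidean space and be $K$-Lipschitz in $x\in\cX$, and put
\[
\Delta(x):=\frac1N\sum_{n,i}\big(\E_{\xi\sim\cD_n}g(x;\xi)-g(x;\xi_{n,i})\big).
\]
Then, for every $\gamma>0$, with probability at least $1-e^{-\gamma}$,
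\[
\sup_{x\in\mathcal K(\cS)}\|\Delta(x)-\Delta(x^0)\|\le CK\bigg(e_0+A\,\frac{\ln(2N)\sqrt h+\sqrt\gamma}{\sqrt N}\bigg).
\]
\end{lemma}
\begin{proof}
Fix a level $s\ge\frac14$ and a pair $(\pp,\pp')\in\cP_s\times\cP_{s/2}$. Condition on the samples that these two maps read, of which there are at most $\min\{12s,N\}\le\sqrt{12sN}$. The points $z=\pp(\cS)$ and $z'=\pp'(\cS)$ are then fixed. Each of the $N$ summands of $N(\Delta(z)-\Delta(z'))$ has norm at most $2K\|z-z'\|$. The summands of the unread samples are independent and centered. With $\gamma_s:=\gamma+2hs+16s$, we obtain
\begin{equation}\label{eq:link}
\|\Delta(z)-\Delta(z')\|\le2K\|z-z'\|\,\frac{\sqrt{12s}+\sqrt{2\gamma_s}}{\sqrt N},
\end{equation}
except with probability $2e^{-\gamma_s}$. There are at most $e^{2hs}$ pairs at level $s$, and $\sum_{s\ge1/4}2e^{-16s}<1$. So \eqref{eq:link} holds for all levels and all pairs with probability at least $1-e^{-\gamma}$. We work on this event.

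Let $x\in\mathcal K(\cS)$, and let $z_s$ be its approximation at level $s$, so that $z_{1/8}=x^0$. Let $s^*$ be the largest level with $A/\sqrt{s^*}\ge e_0$, or $\frac18$ if there is none. Then $A/\sqrt{s^*}\le\sqrt2\max\{e_0,A/\sqrt N\}$. Since $\Delta$ is $2K$-Lipschitz,
\[
\|\Delta(x)-\Delta(z_{s^*})\|\le CK\big(e_0+A/\sqrt N\big).
\]
For $\frac14\le s\le s^*$ we have $\|z_s-z_{s/2}\|\le5A/\sqrt s$. Therefore \eqref{eq:link} gives
\[
\|\Delta(z_s)-\Delta(z_{s/2})\|\le\frac{CKA}{\sqrt N}\Big(\sqrt h+\sqrt{\gamma/s}\Big).
\]
There are at most $3+\log_2N$ such levels, and $\sum_ss^{-1/2}\le C$. Summing over the levels completes the proof.
\end{proof}

\end{document}
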